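# Optimal Fisher-distance bounds on the Wasserstein error of posterior approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher distance compares gradients of log densities, so it can be evaluated without a posterior's normalizing constant. Huggins, Kasprzak, Campbell and Broderick (2018) showed that it controls the $p$-Wasserstein distance for $p=1,2$, with an unspecified constant, when one potential is strongly convex outside a ball. We find the best dimension-free constant for every $p\in[1,\infty]$. It is the $L^p$ norm of an explicit one-dimensional integral operator. The bound holds under a weaker two-point convexity condition and for any norm on the parameter space. One coupling satisfies it for all $p$ at once and also controls every increasing convex loss. We then drop convexity and prove a bound for exponential and polynomial tails, using a weighted Fisher distance whose weight has the optimal order of growth.

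## 1. Introduction

An approximate posterior is useful when its point estimates and uncertainties are close to the exact ones. Wasserstein distances control these errors but can rarely be computed. Huggins et al. (2018) therefore studied inequalities of the form
$$\mathcal W_p(\eta,\hat\eta)\le C\,\|\nabla U-\nabla\hat U\|_{L^p(\eta)},\tag{1}$$
where $\eta$ and $\hat\eta$ have densities $e^{-U}$ and $e^{-\hat U}$. For $p=2$ this is the transportation-information inequality of Guillin et al. (2009). Theorems 5.2 and 5.3 of Huggins et al., which build on Bolley et al. (2012) and Eberle (2016), give (1) for $p\in\{1,2\}$. The constant is $1/\alpha$ if $\hat U$ is $\alpha$-strongly convex, and is unspecified if $\hat U$ is strongly convex only outside a ball. Those authors leave heavier tails as an open direction.

More is now known. Khudiakova et al. (2024) proved (1) for $p=\infty$ under strong convexity. A $\Lambda$-Lipschitz map from the standard Gaussian onto $\hat\eta$ transfers (1) with $C=\Lambda^2$, and such maps exist for several nonconvex classes (Fathi et al., 2023; Brigati and Pedrotti, 2024; Chaintron et al., 2025). Answering a question of Monmarché (2026), Lu (2026) proved Wasserstein contraction of every order and an $L^1$ gradient estimate for Langevin diffusions that are semiconvex and dissipative at large distances. Integrating that estimate in time also gives (1). These routes are dimension-free, but their constants can be too large by an exponential factor. To our knowledge, without convexity the optimal constant was available only for $p=1$ and the Euclidean norm, where it follows from reflection coupling (Chen and Wang, 1997; Wu, 2009).

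Section 3 gives the optimal constant for every $p$, together with a stronger comparison that covers all increasing convex losses. Section 4 treats heavy tails, and Section 5 gives two applications. Proofs are in the Appendix.

The proof of the main theorem uses several existing ideas. We reduce to one dimension by localization (Payne and Weinberger, 1960; Klartag, 2017). We then study a maximizer of the deficit in (1), as Rothaus (1981) and Caputo et al. (2025) did for entropy inequalities. Our tool is the two-point maximum principle of Andrews and Clutterbuck (2011), and maximum principles for transport maps go back to Caffarelli (2000). The new step is to apply two-point estimates alternately to the transport equation and to the maximizer's Euler–Lagrange equation. Together they force the maximizer to be trivial.

## 2. Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. Let $\Omega\subseteq\mathbb R^d$ be open and convex with diameter at most $2\ell$, where $\ell\in(0,\infty]$. Throughout, $\eta$ and $\hat\eta$ are probability measures on $\Omega$ with densities $e^{-U}$ and $e^{-\hat U}$, where $U,\hat U\in C^1(\Omega)$. The score error and the $(p,\nu)$-Fisher distance are
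$$S(\theta)=\|\nabla U(\theta)-\nabla\hat U(\theta)\|_*,\qquad d_{p,\nu}(\eta,\hat\eta)=\|S\|_{L^p(\nu)}.$$
For $1\le p\le\infty$, the distance $\mathcal W_p(\eta,\hat\eta)$ is the infimum of the $L^p$ norm of $\|\Theta-\hat\Theta\|$ over couplings with $\Theta\sim\eta$ and $\hat\Theta\sim\hat\eta$. We write $q$ for the exponent conjugate to $p$, and $\mathsf N$ for the standard normal distribution function.

**Definition 2.1.** A *profile* is a continuous function $\kappa:[0,\infty)\to\mathbb R$ such that $\kappa(s)/s$ is nondecreasing on $(0,\infty)$. If $\ell=\infty$, we also require $\kappa$ to be positive somewhere. The potential $\hat U$ is *$\kappa$-convex* if
$$\{\nabla\hat U(\theta)-\nabla\hat U(\theta')\}^\top(\theta-\theta')\ge4s\,\kappa(s),\qquad s=\|\theta-\theta'\|/2\quad(\theta,\theta'\in\Omega).$$

The profile $\kappa(s)=\alpha s$ corresponds to $\alpha$-strong convexity. Negative values of $\kappa$ allow multimodality. Put
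$$m(s)=\exp\Big\{-\int_0^s\kappa(t)\,dt\Big\},\qquad \tau=\int_0^\ell s\,m(s)\,ds<\infty.$$
For a function $A$ on $(0,\ell)$, write $\overline A(t)=\int_0^tA$ and define
$$(\mathcal GA)(s)=\frac1{m(s)}\int_s^\ell\overline A(t)\,m(t)\,dt,\qquad C_p=\|\mathcal G\|_{L^p(m)\to L^p(m)}.$$
Here $L^p(m)$ refers to the measure $m(s)\,ds$ on $(0,\ell)$. The constant $C_p$ depends only on $p$, $\kappa$ and $\ell$.

**Lemma 2.2.** We have $C_p=C_q$ and $C_p\le C_1=C_\infty=\tau$. Moreover,
$$C_2=\sup_{F(0)=0}\ \int_0^\ell F^2m\Big/\int_0^\ell (F')^2m .$$

## 3. Optimal Wasserstein bounds via the Fisher distance

**Theorem 3.1.** Let $\hat U$ be $\kappa$-convex. For every $\eta$ there is one coupling $(\Theta,\hat\Theta)$ of $\eta$ and $\hat\eta$ with both of the following properties.

(A) For every $p\in[1,\infty]$,
$$\mathcal W_p(\eta,\hat\eta)\le\big\|\,\|\Theta-\hat\Theta\|\,\big\|_{L^p}\le C_p\,d_{p,\eta}(\eta,\hat\eta).$$

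(B) For every convex nondecreasing $\Phi:[0,\infty)\to[0,\infty)$,
$$E\,\Phi(\|\Theta-\hat\Theta\|)\le E\,\Phi\{\tau S(\Theta)\}.$$

The theorem needs no second derivatives and no moment condition on $\eta$. Part (B) shows, for example, that exponential moments of the score error pass to the coupling distance.

### 3.1. Tightness of the bounds

For convex profiles, none of these constants can be lowered.

**Theorem 3.2.** Let $\kappa$ be a convex profile and $1\le p\le\infty$. Take $d=1$ and $\Omega=(-\ell,\ell)$. Then
$$\sup\frac{\mathcal W_p(\eta,\hat\eta)}{d_{p,\eta}(\eta,\hat\eta)}=C_p,$$
where the supremum is over pairs with $\hat U$ $\kappa$-convex and $0<d_{p,\eta}(\eta,\hat\eta)<\infty$. If $\kappa(0)=0$, it suffices to use the single measure $\hat\eta(d\theta)\propto m(|\theta|)\,d\theta$.

Taking $\Phi(r)=r$ shows that $\tau$ is also optimal in Theorem 3.1(B).

### 3.2. Explicit constants

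Part (A) of the next result is the setting of Theorem 5.3 of Huggins et al. (2018). In that setting a finite $L$ always exists, by continuity of the Hessian.

**Corollary 3.3.** Take $\Omega=\mathbb R^d$ with the Euclidean norm. Let $K,\alpha>0$ and $L,R\ge0$, and interpret the formulas at $L=0$ by continuity.

(A) Suppose $\hat U\in C^2$, $\nabla^2\hat U\succeq-LI_d$ everywhere, and $\nabla^2\hat U(\theta)\succeq KI_d$ for $\|\theta\|\ge R$. Then Theorem 3.1 holds with $\kappa(s)=Ks-(K+L)\min(s,R)$. With $s_*=R(1+L/K)$,
$$\tau=\frac{e^{LR^2/2}-1}{L}+\frac{e^{LR^2/2}}{K}+s_*\Big(\frac{2\pi}K\Big)^{1/2}\mathsf N\Big(\frac{LR}{K^{1/2}}\Big)e^{LRs_*/2}.$$

(B) Suppose $\hat U$ is the sum of an $\alpha$-strongly convex function and an $L$-Lipschitz function, both $C^1$. Then Theorem 3.1 holds with $\kappa(s)=\alpha s-L$. With $z=L/\alpha^{1/2}$,
$$\tau=\alpha^{-1}\{1+(2\pi)^{1/2}z\,\mathsf N(z)\,e^{z^2/2}\}.$$

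(C) Suppose $\{\nabla\hat U(\theta)-\nabla\hat U(\theta')\}^\top(\theta-\theta')$ is always at least $-L\|\theta-\theta'\|^2$, and is at least $K\|\theta-\theta'\|^2$ when $\|\theta-\theta'\|\ge R$. Then
$$\mathcal W_p(\eta,\hat\eta)\le\Big(\frac{e^{LR^2/8}-1}L+\frac{e^{LR^2/8}}K\Big)d_{p,\eta}(\eta,\hat\eta)\qquad(1\le p\le\infty).$$

In (A) and (B), for every $p$, the constant $C_p$ is the smallest one for which (1) holds over the stated class in all dimensions.

*Remark 3.4.* In setting (B), the transport map of Brigati and Pedrotti (2024) gives the constant $\alpha^{-1}e^{z^2+4z}$, so Corollary 3.3 halves the leading exponent. No better Lipschitz estimate could do this. By Gaussian isoperimetry applied to a half-line, any Lipschitz map from a standard Gaussian onto the density proportional to $m(|\theta|)$ has $\Lambda\ge(2/\pi)^{1/2}\int_0^\infty m$. Hence $\Lambda^2\ge\alpha^{-1}e^{z^2}$.

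Setting (C) is that of Lu (2026). The log-Sobolev bound underlying that work has leading exponent $L(1+L/K)R^2$, compared with $LR^2/8$ here. It does, however, also apply to all transition laws of the diffusion.

## 4. Heavier tails

On $\mathbb R^d$, $\kappa$-convexity forces Gaussian tail decay. Heavier tails can be handled by weighting the score error. In this section $\Omega=\mathbb R^d$, the norm is Euclidean, and $\rho(\theta)=(1+\|\theta\|^2)^{1/2}$.

**Theorem 4.1.** Let $1\le p<\infty$ and $0\le a\le2$, and put
$$b=\liminf_{\|\theta\|\to\infty}\|\theta\|^{-a}\,\theta^\top\nabla\hat U(\theta).$$
Assume $b>0$ if $a>0$, and $b>d+p$ if $a=0$. Then there is a finite $C=C(\hat U,p,a)$ such that, for all $\eta$,
$$\mathcal W_p(\eta,\hat\eta)\le C\,\|\rho^{2-a}S\|_{L^p(\eta)}.\tag{2}$$
If also $\|\nabla\hat U\|=O(\rho^{a-1})$, then (2) fails when $2-a$ is replaced by any smaller exponent.

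For $a=2$ this gives (1) for all finite $p$ with no convexity assumption. Exponential tails correspond to $a=1$. A multivariate $t$-distribution with $n$ degrees of freedom has $a=0$ and $b=d+n$, so it is covered exactly when its $p$th moment is finite.

The proof uses the Lyapunov approach to weighted Poincaré inequalities (Cattiaux et al., 2010) and a truncation in the spirit of Liu (2017, 2020), whose results contain the case $p=a=2$. Weighted bounds for $p=1$ have been obtained by Stein's method under other hypotheses (Ley et al., 2017; Gorham et al., 2019).

## 5. Applications

Adding a convex function preserves $\kappa$-convexity. Thus a prior with $\kappa$-convex potential and a $C^1$ concave log likelihood yield a posterior $\Pi$ with $\kappa$-convex potential $\hat U$. In this section $\hat\eta=\Pi$ is any posterior on Euclidean $\mathbb R^d$ with $\kappa$-convex potential.

### 5.1. Laplace approximation

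The following result extends Proposition 6.1 of Huggins et al. (2018) to all finite $p$ and to posteriors that need not be log-concave.

**Proposition 5.1.** Suppose $\hat U\in C^3$ and $\sum_i\|\nabla^2\partial_i\hat U\|_{\rm op}^2\le M^2$ everywhere. Let $\theta^\star$ be a mode with $H=\nabla^2\hat U(\theta^\star)\succ0$. Then
$$\mathcal W_p\{\mathcal N(\theta^\star,H^{-1}),\Pi\}\le(p-\tfrac12)\,C_p\,M\operatorname{tr}(H^{-1})\qquad(1\le p<\infty).$$

*Proof.* Take $\eta=\mathcal N(\theta^\star,H^{-1})$. Taylor's theorem gives $S(\theta)\le M\|\theta-\theta^\star\|^2/2$. A standard normal $Z$ satisfies $\|Z^2\|_{L^p}\le2p-1$. Diagonalize $H$, then apply Minkowski's inequality and Theorem 3.1. ∎

### 5.2. Approximate likelihoods

Suppose $\eta$ is computed from a surrogate log likelihood whose gradient is everywhere within $\varepsilon$ of the exact gradient. Theorem 3.1 gives $\mathcal W_\infty(\eta,\Pi)\le\tau\varepsilon$. Hence, for every unit vector $v$, every quantile of $v^\top\theta$ has error at most $\tau\varepsilon$. This holds at all credible levels and needs no bound on the posterior density.

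## 6. Discussion

For a convex profile, Theorems 3.1 and 3.2 identify the worst case of (1) for every $p$: small perturbations of one symmetric distribution on the line. Neither high dimension nor a large score error makes the ratio worse. Two questions remain. For nonconvex profiles we prove the upper bound but not its optimality. In Theorem 4.1 the weight has the optimal order, but the constant is not optimized and may depend on the dimension.

## Appendix A. Proof of Lemma 2.2 and construction of comparison functions

By Fubini's theorem, for $A,B\ge0$,
$$\int_0^\ell B\,(\mathcal GA)\,m=\int_0^\ell\overline A\,\overline B\,m.\tag{A.1}$$
So $\mathcal G$ is symmetric and has a nonnegative kernel, which gives $C_p=C_q$.

Let $\mathcal C$ be the set of positive nonincreasing functions on $(0,\ell)$ that are integrable near $0$. For $A\in\mathcal C$, the function $\overline A$ is continuous and concave, so $\overline Am$ is integrable. Therefore $B=\mathcal GA$ is positive and $C^1$ on $[0,\ell)$, and
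$$-B'+\kappa B=\overline A.\tag{A.2}$$

We claim that $B\in\mathcal C$. If $\kappa(s)\le0$, then $B'(s)\le0$ by (A.2). If $\kappa(s)>0$, then for $t\ge s$,
$$\overline A(t)\le(t/s)\overline A(s)\le\kappa(t)\overline A(s)/\kappa(s).$$
Since $\int_s^\ell\kappa m\le m(s)$, we get $B(s)\le\overline A(s)/\kappa(s)$, and again $B'(s)\le0$.

In particular, $C_\infty=\sup\mathcal G1=(\mathcal G1)(0)=\tau$. Duality gives $C_1=\tau$, and interpolation gives $C_p\le\tau$. By (A.1), $\mathcal G$ is self-adjoint and positive semidefinite on $L^2(m)$. The formula for $C_2$ is its Rayleigh quotient with $F=\overline A$. ∎

The next lemma uses the iteration behind the converse of Schur's test (Gagliardo, 1965).

**Lemma A.1.** Let $1<p<\infty$ and $c>C_p$. There are positive functions $A,B\in C^1[0,\ell)$ with $B'\le0$ and
$$-B'+\kappa B\ge\overline A,\qquad-(A^{p-1})'+\kappa A^{p-1}=c^{-p}\,\overline{B^{p-1}}.\tag{A.3}$$

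*Proof.* Define $\mathcal TG=[\mathcal G\{(\mathcal GG)^{p-1}\}]^{1/(p-1)}$. This map preserves order and maps $\mathcal C$ into itself. Since $C_q=C_p$, it satisfies $\|\mathcal TG\|_{L^p(m)}\le C_p^{\,q}\|G\|_{L^p(m)}$.

Let $G_0=1$ and $G_{n+1}=1+c^{-q}\mathcal TG_n$. This sequence increases, and it is bounded in $L^p(m)$ because $C_p<c$. Its limit $G$ lies in $\mathcal C$ and satisfies $G=1+c^{-q}\mathcal TG$ by monotone convergence.

Put $B=\mathcal GG$ and $A=c^{-q}\mathcal TG$. Then $A\le G$ and $A^{p-1}=c^{-p}\mathcal G(B^{p-1})$. Both parts of (A.3) now follow from (A.2). ∎

## Appendix B. Proof of Theorem 3.1

We first state the result on a compact interval. Its proof is in Appendix C.

**Proposition B.1.** Let $J$ be a compact interval of length less than $2\ell$. Let $\mu=e^{-V}dx$ and $\nu=e^h\mu$ be probability measures on $J$, with $V,h\in C^1(J)$ and
$$V'(y)-V'(x)\ge2\kappa\{(y-x)/2\}\qquad(x<y).\tag{B.1}$$
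Let $T$ be the increasing map transporting $\nu$ to $\mu$, and put $D(x)=x-T(x)$. Then
$$\|D\|_{L^p(\nu)}\le C_p\|h'\|_{L^p(\nu)}\qquad(1\le p\le\infty),\tag{B.2}$$
and, for $\Phi$ as in Theorem 3.1,
$$\int\Phi(|D|)\,d\nu\le\int\Phi(\tau|h'|)\,d\nu.\tag{B.3}$$

Call a coupling *good* if it satisfies Theorem 3.1(A) for all finite $p$ and Theorem 3.1(B). It suffices to find a good coupling, since $C_p\le\tau$ lets us pass to $p=\infty$. Each required inequality has the form
$$\int c_1(\|\theta-\theta'\|)\,\gamma(d\theta,d\theta')\le\int c_2(S)\,d\eta,\tag{B.4}$$
with $c_1,c_2$ nonnegative, continuous and nondecreasing.

*Exhaustion.* Suppose $\Omega_n\uparrow\Omega$ and the two measures conditioned on $\Omega_n$ have good couplings $\gamma_n$. The marginals converge, so $(\gamma_n)$ is tight. Any limit point couples $\eta$ and $\hat\eta$. It is good, by lower semicontinuity on the left of (B.4) and monotone convergence on the right.

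On the line, quantile couplings converge to the quantile coupling. Hence Proposition B.1 shows that the quantile coupling is good when $d=1$. For $d\ge2$, exhaustion allows us to assume that $\Omega$ is bounded.

*Localization.* We use the following Euclidean case of Theorem 1.2 of Klartag (2017). Let $f$ be integrable with integral zero on a bounded open convex set $\Omega$. Then Lebesgue measure on $\Omega$ has a measurable decomposition $\int\sigma_I\,\pi(dI)$ such that, for almost every $I$:

- $\int f\,d\sigma_I=0$;
- either $\sigma_I$ is concentrated at a point, or it has density $e^{-\Psi}$ on an open segment in $\Omega$, with $\Psi$ smooth and convex.

Apply this with $f=e^{-U}-e^{-\hat U}$. For almost every $I$, the number $z_I=\int e^{-U}d\sigma_I=\int e^{-\hat U}d\sigma_I$ is finite. Discard those $I$ with $z_I=0$, and set $\eta_I=e^{-U}\sigma_I/z_I$ and $\hat\eta_I=e^{-\hat U}\sigma_I/z_I$.

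Parametrize a segment as $\theta_0+xe$ with $\|e\|=1$. Up to an additive constant, the potential of $\hat\eta_I$ is $\hat U(\theta_0+xe)$ plus a smooth convex function, so it satisfies (B.1). Also, $h=\log(d\eta_I/d\hat\eta_I)$ satisfies $|h'(x)|\le S(\theta_0+xe)$. By the case $d=1$, the quantile coupling $\gamma_I$ satisfies (B.4) with $\eta_I$ in place of $\eta$. The same is trivially true for point masses.

The coupling $\gamma_I$ is the unique optimizer for the Euclidean quadratic cost, so it depends measurably on $I$ (Villani, 2009, Corollary 5.22). Integrating (B.4) shows that $\int\gamma_Iz_I\,\pi(dI)$ is a good coupling of $\eta$ and $\hat\eta$. ∎

## Appendix C. Proof of Proposition B.1

Write $u^{\langle r\rangle}=\operatorname{sign}(u)|u|^r$. For a pair $x\le y$ in $J$, always put $s=(y-x)/2$. In Steps 1–4, fix $1<p<\infty$ and $C>c>C_p$, and take $A,B$ from Lemma A.1.

**Step 1: a maximizer and its equations.** Keep $\mu$ fixed. For $g\in W^{1,p}(J)$ with $g\ge0$ and $\int g^pd\mu=1$, let
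$$\mathcal J(g)=\mathcal W_p(g^p\mu,\mu)^p-(Cp)^p\int|g'|^p\,d\mu.$$
The increasing transport is optimal on the line, so $\mathcal J(e^{h/p})=\|D\|_{L^p(\nu)}^p-C^p\|h'\|_{L^p(\nu)}^p$. We will show that $\sup\mathcal J=0$.

The first term of $\mathcal J$ is bounded, so a maximizing sequence is bounded in $W^{1,p}(J)$. A subsequence converges weakly in that space and also uniformly. Its limit $g$ is a maximizer. Until the end of Step 4, $\nu$ denotes $g^p\mu$.

By Kantorovich duality there are Lipschitz functions $\phi,\psi$ with $\phi(x)+\psi(y)\le|x-y|^p/p$ and $\int\phi\,d\nu+\int\psi\,d\mu=\mathcal W_p(\nu,\mu)^p/p$. For any other first marginal, the same pair gives a lower bound on the transport cost. Hence $g$ also maximizes
$$\int\phi\,|\tilde g|^p\,d\mu-C^pp^{p-1}\int|\tilde g'|^p\,d\mu\quad\text{subject to}\quad\int|\tilde g|^p\,d\mu=1.$$
No sign constraint is needed here, since replacing $\tilde g$ by $|\tilde g|$ changes nothing.

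Let $\lambda$ be the maximum value and let $w=e^{-V}(pg')^{\langle p-1\rangle}$. The Euler–Lagrange equation says that $w\in C^1(J)$, that $w$ vanishes at both endpoints, and that
$$-C^pw'=(\phi-\lambda)\,g^{p-1}e^{-V}.$$
In particular $g\in C^1(J)$.

We check that $g>0$. If $g(x_0)=0$, then $w(x_0)=0$, because $x_0$ is an endpoint or an interior minimum. Let $M$ be the maximum of $g$ within distance $\epsilon$ of $x_0$. On that neighbourhood the equation gives $|w|\le\text{const}\cdot\epsilon M^{p-1}$, and so $M\le\text{const}\cdot\epsilon^qM$. Thus $M=0$ for small $\epsilon$. The zero set of $g$ is therefore open and closed in $J$, and so it is empty.

Put $h=p\log g$ and $v=(h')^{\langle p-1\rangle}=we^Vg^{1-p}$. Then $v\in C^1(J)$ and
$$C^{-p}(\phi-\lambda)=-v'+V'v-|h'|^p/q.\tag{C.1}$$
The increasing transport $T$ from $\nu$ to $\mu$ is a $C^1$ diffeomorphism of $J$, and
$$\log T'(x)=h(x)-V(x)+V\{x-D(x)\}.\tag{C.2}$$
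By optimality, $x'\mapsto|x'-T(x)|^p/p-\phi(x')$ is minimized at $x'=x$. So $\phi'=D^{\langle p-1\rangle}$ almost everywhere, and then everywhere by continuity. Both $h'$ and $\phi'$ vanish at the endpoints of $J$.

Let $\omega$ be the least nonnegative number such that
$$h(y)-h(x)\le2\omega\,\overline A(s)\qquad(x\le y).\tag{C.3}$$
It is finite because $h$ is Lipschitz and $A$ has a positive minimum on $[0,|J|/2]$.

**Step 2: the transport equation.** We show that
$$\phi(y)-\phi(x)\le2\omega^{p-1}\,\overline{B^{p-1}}(s)\qquad(x\le y).\tag{C.4}$$
Fix $\beta>\omega$, and suppose that
$$Z(x,y)=\phi(y)-\phi(x)-2\beta^{p-1}\overline{B^{p-1}}(s)$$
has a positive maximum over $x\le y$. At a maximum point, $x<y$.

If $y$ were the right endpoint, we would have $\partial_yZ<0$. If $x$ were the left endpoint, we would have $\partial_xZ>0$. Both contradict maximality. So the point is interior, and
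$$D(x)=D(y)=\delta,\qquad\text{where }\delta=\beta B(s)>0.$$
In particular, $Z$ is $C^2$ near this point.

Put $k=-\beta B'(s)/2\ge0$. The second derivative of $Z$ in the direction $(-\xi,\zeta)$ is nonpositive. Dividing it by $(p-1)\delta^{p-2}$ gives
$$-D'(x)\xi^2+D'(y)\zeta^2+k(\xi+\zeta)^2\le0.$$
Choose $\xi=T'(y)^{1/2}$ and $\zeta=T'(x)^{1/2}$. Since $D'=1-T'$, the first two terms sum to $\zeta^2-\xi^2$. Thus
$$0\le k\le\frac{\xi-\zeta}{\xi+\zeta}=\tanh\Big\{\frac14\log\frac{T'(y)}{T'(x)}\Big\},$$
and so $\log T'(y)-\log T'(x)\ge4k=-2\beta B'(s)$.

On the other hand, (C.2), (C.3) and (B.1) give
$$\log\frac{T'(y)}{T'(x)}=h(y)-h(x)-\int_0^\delta\{V'(y-t)-V'(x-t)\}\,dt\le2\omega\overline A(s)-2\beta B(s)\kappa(s).$$
The arguments of $V'$ lie in $J$ because $x-\delta=T(x)$. Combining the two estimates with (A.3),
$$\beta\overline A(s)\le\beta\{-B'(s)+\kappa(s)B(s)\}\le\omega\overline A(s).$$
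This contradicts $\beta>\omega$. Hence $Z\le0$, and letting $\beta\downarrow\omega$ proves (C.4).

**Step 3: the Euler–Lagrange equation.** Fix $\beta>(c/C)^q\omega$. Suppose that $h(y)-h(x)-2\beta\overline A(s)$ has a positive maximum over $x\le y$. As in Step 2, the maximum point is interior, and
$$h'(x)=h'(y)=\beta A(s)>0.$$
Near both points $h'=v^{1/(p-1)}$ is $C^1$. The second derivative in the direction $(-1,1)$ gives $h''(y)-h''(x)\le2\beta A'(s)$. Multiplying by $(p-1)\{\beta A(s)\}^{p-2}$,
$$v'(y)-v'(x)\le2\beta^{p-1}(A^{p-1})'(s).$$

Subtract (C.1) at $x$ from (C.1) at $y$. The terms $|h'|^p/q$ cancel, so (B.1) and (A.3) give
$$C^{-p}\{\phi(y)-\phi(x)\}\ge2\beta^{p-1}\{-(A^{p-1})'+\kappa A^{p-1}\}(s)=2\beta^{p-1}c^{-p}\,\overline{B^{p-1}}(s).$$
With (C.4), this implies $\beta^{p-1}\le(c/C)^p\omega^{p-1}$, contrary to the choice of $\beta$. Therefore (C.3) holds with $\beta$ in place of $\omega$.

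**Step 4: proof of (B.2).** By Step 3 and the minimality of $\omega$, we have $\omega\le(c/C)^q\omega$. So $\omega=0$, which means that $h$ is nonincreasing. Reflecting the interval preserves (B.1) and the maximizing property, so $h$ is also nondecreasing. Thus $g=1$ and $\sup\mathcal J=0$.

Letting $C\downarrow C_p$ proves (B.2) for $1<p<\infty$. Since $C_p\le\tau$, the cases $p=1$ and $p=\infty$ follow by taking limits.

**Step 5: proof of (B.3).** Let $\nu=e^h\mu$ be arbitrary again, and fix $t\ge0$. The tilted probability measure $\mu_t\propto e^{tx}\mu$ also satisfies (B.1). Denote quantile functions by $Q$ and distribution functions by $F$. The case $p=\infty$ of (B.2) gives $Q_{\mu_t}-Q_\mu\le\tau t$. Hence
$$\int(D-\tau t)_+\,d\nu\le\int_0^1(Q_\nu-Q_{\mu_t})_+=\int_J(F_{\mu_t}-F_\nu)_+\,dx.\tag{C.5}$$

Let $f=d\nu/d\mu_t$, so that $f'=(h'-t)f$. Let $f_1$ be a positive primitive of $(f')_+$. Both $f_1$ and $f_1-f$ are nondecreasing, and nondecreasing functions have nonnegative covariance. Therefore
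$$F_{\mu_t}(x)-F_\nu(x)=\operatorname{Cov}_{\mu_t}(f,1_{(x,\infty)})\le\operatorname{Cov}_{\mu_t}(f_1,1_{(x,\infty)}),$$
and the last quantity is nonnegative. Integrating in $x$ bounds (C.5) by $\operatorname{Cov}_{\mu_t}(f_1,\mathrm{id})$.

Now apply the case $p=1$ of (B.2) to the reference measure $\mu_t$ and the probability measure proportional to $f_1\mu_t$. A difference of means is at most $\mathcal W_1$, and the normalizing constant cancels, so
$$\operatorname{Cov}_{\mu_t}(f_1,\mathrm{id})\le\tau\int f_1'\,d\mu_t=\tau\int(h'-t)_+\,d\nu.$$
Adding the reflected version of the resulting inequality gives
$$\int(|D|-\tau t)_+\,d\nu\le\int(\tau|h'|-\tau t)_+\,d\nu\qquad(t\ge0).$$
Every admissible $\Phi$ is a constant plus a nonnegative mixture of the functions $r\mapsto(r-u)_+$ with $u\ge0$. This proves (B.3). ∎

## Appendix D. Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Only the lower bound is needed. First suppose $\kappa(0)=0$, and let $\hat\eta\propto m(|x|)\,dx$. Then $\hat U'$ is the odd extension of $\kappa$. It satisfies (B.1), by convexity of $\kappa$ when $x\le0\le y$ and by superadditivity when $x$ and $y$ have the same sign. So $\hat U$ is $\kappa$-convex.

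Let $A\ge0$ be continuous and nonzero with compact support in $(0,\ell)$. Put $H(x)=\operatorname{sign}(x)\overline A(|x|)$ and $\eta_\epsilon=(1+\epsilon H)\hat\eta$. As $\epsilon\downarrow0$,
$$\epsilon^{-1}d_{p,\eta_\epsilon}(\eta_\epsilon,\hat\eta)\to\|A(|\cdot|)\|_{L^p(\hat\eta)}.$$
The distribution functions satisfy
$$F_{\eta_\epsilon}(x)=F_{\hat\eta}(x)-\epsilon\,e^{-\hat U(x)}(\mathcal GA)(|x|).$$
By the implicit function theorem, the increasing map $T_\epsilon$ from $\hat\eta$ to $\eta_\epsilon$ satisfies $\{T_\epsilon(x)-x\}/\epsilon\to(\mathcal GA)(|x|)$ for each $x$. This map is optimal for every $p$, and $L^p$ norms are lower semicontinuous under pointwise convergence. Hence
$$\liminf_{\epsilon\downarrow0}\frac{\mathcal W_p(\eta_\epsilon,\hat\eta)}{d_{p,\eta_\epsilon}(\eta_\epsilon,\hat\eta)}\ge\frac{\|\mathcal GA\|_{L^p(m)}}{\|A\|_{L^p(m)}}.$$
The supremum of the right side over such $A$ is $C_p$. For $p<\infty$ this follows from positivity of the kernel and density. For $p=\infty$, let $A\uparrow1$.

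Applying Fatou's lemma with these same test functions shows that
$$\liminf_nC_p(\kappa_n)\ge C_p(\kappa)\quad\text{whenever }m_n\to m\text{ locally uniformly}.\tag{D.1}$$
If $\kappa(0)<0$, take $\kappa_n(s)=\max\{\kappa(s),-ns\}$. These are convex profiles that vanish at $0$ and dominate $\kappa$. The first case and (D.1) complete the proof. ∎

*Proof of Corollary 3.3.* (A) A segment of length $2s$ meets the ball of radius $R$ in length at most $2\min(s,R)$. Integrating the Hessian along the segment gives the stated profile. We have $m(s)=e^{Ls^2/2}$ for $s\le R$, and $m(R+t)=\exp(LR^2/2+LRt-Kt^2/2)$ for $t\ge0$. Gaussian integration gives $\tau$.

For optimality when $R>0$, take $\kappa_n(0)=0$ with $\kappa_n'$ continuous and nondecreasing, equal to $-L$ on $[0,R-1/n]$ and to $K$ on $[R,\infty)$. The potentials $-\log m_n(|x|)$ satisfy the hypotheses of (A), so Theorem 3.2 and (D.1) apply. When $R=0$, Theorem 3.2 applies directly.

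(B) The gradient of the Lipschitz term changes by at most $2L$, which gives the profile. Integrating $s\,e^{Ls-\alpha s^2/2}$ gives $\tau$. The profiles $\kappa_n=\max(\kappa,-ns)$ satisfy $|\kappa_n(s)-\alpha s|\le L$. So the potentials used in the proof of Theorem 3.2 belong to this class.

(C) Use profiles for which $\kappa_n(s)/s$ equals $-L$ up to $R/2$, equals $K$ from $R/2+1/n$ onward, and is linear in between. By dominated convergence, the corresponding values of $\tau$ tend to the stated constant. ∎

## Appendix E. Proof of Theorem 4.1

Write $\mu=\hat\eta$ and let $\|\cdot\|_r$ be the norm of $L^r(\mu)$. Positive constants $c,C$ may change from line to line but never depend on $\eta$. Integrating the hypothesis along rays shows that $\|\rho\|_p<\infty$.

**Step 1: a weighted Poincaré inequality.** Let $1\le r<\infty$ and $k\le p$. We claim that there is a ball $\mathsf B$ such that every locally Lipschitz $g$, with Lebesgue mean $g_*$ on $\mathsf B$, satisfies
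$$\int\rho^k|g-g_*|^r\,d\mu\le C\int\rho^{k+r(1-a)}\|\nabla g\|^r\,d\mu.\tag{E.1}$$

Let $X(\theta)=\rho^{k-a}\theta$. For a large enough ball $\mathsf B$, the hypothesis on $b$ gives
$$X^\top\nabla\hat U-\operatorname{div}X=\rho^{k-a}\{\theta^\top\nabla\hat U-d-(k-a)\|\theta\|^2/\rho^2\}\ge c\rho^k-C1_{\mathsf B}.$$
Apply the divergence theorem to $|g-g_*|^rXe^{-\hat U}$ on a centred ball $\mathsf B'\supset\mathsf B$. The outward flux is nonnegative, so
$$c\int_{\mathsf B'}\rho^k|g-g_*|^r\,d\mu\le C\int_{\mathsf B}|g-g_*|^r\,d\mu+r\int_{\mathsf B'}\rho^{k+1-a}|g-g_*|^{r-1}\|\nabla g\|\,d\mu.$$
Bound the first term on the right by the ordinary Poincaré inequality on $\mathsf B$. If $r>1$, apply Young's inequality to the second term and absorb one part into the left side. Letting $\mathsf B'\uparrow\mathbb R^d$ proves (E.1).

Now let $f=d\eta/d\mu$, $g=f^{1/p}$ and $\Delta=\|\rho(g-1)\|_p$. Since $\|g\|_p=1$ and $g_*\ge0$, we have $|1-g_*|\le\|g-g_*\|_p$. Also $\|\nabla g\|=gS/p$. Hence (E.1) with $k=r=p$ yields
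$$\Delta\le C\|\rho^{2-a}S\|_{L^p(\eta)}.$$
It remains to show that $\mathcal W_p(\eta,\mu)\le C\Delta$.

**Step 2: truncation.** For probability measures $\xi,\xi'$, Theorem 6.15 of Villani (2009) gives
$$\mathcal W_p(\xi,\xi')^p\le2^{p-1}\int\|\theta\|^p\,d|\xi-\xi'|.$$
This settles $p=1$, so let $p>1$. Put $f_0=\min\{\max(f,1/2),2\}$, $z=\int f_0\,d\mu\in[1/2,2]$ and $\xi=f_0\mu/z$. Pointwise,
$$|f-f_0|\le C|g-1|^p,\qquad|f_0-1|\le C|g-1|.$$
The first inequality gives $|z-1|\le C\Delta^p$, and therefore $\mathcal W_p(\eta,\xi)^p\le C\Delta^p$. The second gives $|z-1|\le C\Delta$, and therefore $u=f_0/z-1$ satisfies $\|\rho u\|_p\le C\Delta$.

**Step 3: the truncated measure.** For bounded Lipschitz $\psi$, put $\psi_0=\psi$ and
$$\psi_t(x)=\inf_y\{\psi(y)+\|x-y\|^p/(pt^{p-1})\}.$$
This Hopf–Lax solution is bounded and Lipschitz in $(t,x)$, and $\partial_t\psi_t=-\|\nabla\psi_t\|^q/q$ almost everywhere. Since $1+tu\ge1/4$ for $0\le t\le1$, differentiating $\int\psi_t(1+tu)\,d\mu$ gives
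$$\int\psi_1\,d\xi-\int\psi\,d\mu\le\int_0^1\Big\{\int u\psi_t\,d\mu-\frac1{4q}\|\nabla\psi_t\|_q^q\Big\}dt.$$
Because $\int u\,d\mu=0$, Hölder's inequality and (E.1) with $r=q$ and $k=-q$ give
$$\int u\psi_t\,d\mu\le C\|\rho u\|_p\|\nabla\psi_t\|_q.$$
By Young's inequality, the expression in braces is at most $C\Delta^p$. Taking the supremum over $\psi$ and using Kantorovich duality gives $\mathcal W_p(\xi,\mu)^p\le C\Delta^p$. The triangle inequality proves (2).

**Step 4: optimality of the weight.** Assume $\|\nabla\hat U\|\le C\rho^{a-1}$, and take $\eta=\mathcal N(0,\sigma^2I_d)$. For $0<\epsilon\le1$,
$$\rho^{2-a-\epsilon}S\le C\rho^{1-\epsilon}+\sigma^{-2}\rho^{3-\epsilon}.$$
The $L^p(\eta)$ norm of the right side is $O(\sigma^{1-\epsilon})$ as $\sigma\to\infty$. But $\mathcal W_p(\eta,\hat\eta)\ge c\sigma-C$. So no smaller exponent is possible. ∎
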